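\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sg}{\widetilde{\nabla}}

\begin{document}
\title{One Descent Step per Round: A Short Convergence Proof for DP$^2$-FedSAM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
DP$^2$-FedSAM is a differentially private federated learning method in which clients keep personal classifier heads and train a shared representation by sharpness-aware minimization (SAM). Its convergence theorem, due to Zhang, Guo and Gong, was derived through a virtual iterate, a drift recursion and three results imported from earlier work. We give a short proof that uses none of these. It treats a whole round as one biased gradient step and clipping as a reweighting, and it yields an explicit bound for all learning rates. We obtain the original inequality for every fixed noise multiplier $\sigma>0$, and more generally whenever its privacy term is at least of order $T^{-1/2}+q^2+\min\{1,1/(TC^2)\}$. Here $T$ is the number of rounds, $q$ the SAM radius and $C$ the clipping threshold. For bounded $q$ this condition is also necessary. In particular, the original inequality is false for $\sigma=0$, where our explicit bound replaces it.
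\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}\label{sec:intro}
In federated learning (FL), clients train a model together by exchanging updates instead of data. Client-level differential privacy (DP) limits what the updates reveal by clipping them and adding Gaussian noise~\cite{mcmahan}. Both operations cost accuracy. To reduce this cost, Zhang, Guo and Gong~\cite{zgg} introduced DP$^2$-FedSAM, which keeps the classifier heads local and trains the shared layers by sharpness-aware minimization (SAM)~\cite{foret}.

Their main theorem~\cite[Theorem~1]{zgg} bounds the average squared gradient norm for nonconvex losses. Its proof follows the virtual full participation technique of Pillutla et al.~\cite{pillutla}. It splits each round into four error terms, controls local drift by a recursion, and finally converts a bound at a virtual iterate into a bound at the actual one. Three of its estimates are quoted from~\cite{pillutla}.

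In this paper, we show that the assumptions of that theorem allow a much shorter argument, based on three observations. 1) If the loss is expanded at the start of the round, in both blocks at once, the order of the two updates causes no dependence problem. 2) Bounded gradients control the drift directly. 3) Clipping only changes the weights in an average, so one Cauchy--Schwarz inequality bounds its bias.

The statement in~\cite{zgg} needs a qualification. For fixed $\sigma>0$ it is true, but uninformative for large $T$, because its privacy term grows like $\sqrt T$. For $\sigma=0$, a case discussed in~\cite{zgg}, it is false. We therefore prove an explicit bound valid for all parameters, and use it to determine when the original inequality holds. Our results are the following.
\begin{itemize}
\item We prove a convergence bound with explicit constants and no restriction on the learning rates, under the assumptions of~\cite{zgg} (Theorem~\ref{thm:explicit}).
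\item We prove the original inequality for every fixed $\sigma>0$, and for every schedule of $\sigma$, $C$ and $q$ that satisfies one explicit condition (Theorem~\ref{thm:original}).
\item We show that this condition is necessary when $q$ is bounded, so no proof can cover the remaining schedules (Theorem~\ref{thm:necessary}).
\end{itemize}

Section~\ref{sec:prelim} recalls the algorithm and the inequality, and Section~\ref{sec:method} rewrites a round as a single step. Section~\ref{sec:theory} completes the convergence proof. Section~\ref{sec:worst} and the appendix concern only necessity. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and conclude. The separate privacy theorem of~\cite{zgg} is not considered here.

\section{Preliminaries}\label{sec:prelim}
\begin{table}[t]
\caption{Notation.}\label{tab:notation}
\centering
\begin{tabular}{cl}
\toprule
Symbol & Meaning\\
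\midrule
$N$, $r$, $m=rN$ & Number of clients, sampling ratio, clients per round\\
$\phi\in\mathbb R^{d_1}$, $h_i\in\mathbb R^{d_2}$ & Shared representation, head of client $i$\\
$\eta_\phi,\eta_h$ and $\tau_\phi,\tau_h$ & Learning rates and numbers of local steps\\
$q\ge0$, $C>0$, $\sigma\ge0$ & SAM radius, clipping threshold, noise multiplier\\
$\Delta_i^t$, $\alpha_i^t$ & Local update and its clipping factor\\
$\E_t$, $\Var_t$ & Mean and variance given everything before round $t$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Partial Model Personalization}
With $H=(h_1,\dots,h_N)$, the objective is $F(\phi,H)=\frac1N\sum_{i}F_i(\phi,h_i)$, and its minimal value $F^*$ is finite. We write $F^t=F(\phi^t,H^t)$ and $\Delta F_0=F^0-F^*$. Stationarity is measured by
\[
\nabla_\phi^t=\|\nabla_\phi F(\phi^t,H^t)\|^2,\qquad
\nabla_h^t=\frac1N\sum_{i=1}^N\|\nabla_hF_i(\phi^t,h_i^t)\|^2 .
\]
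Table~\ref{tab:notation} lists the other symbols.

\subsection{The DP$^2$-FedSAM Algorithm}
In round $t$, the server draws a uniformly random set $\cS^t$ of $m$ clients. The local run of client $i$ starts from $h_i^{t,0}=h_i^t$ and $\phi_i^{t,0}=\phi^t$, and performs
\begin{align*}
h_i^{t,s+1}&=h_i^{t,s}-\eta_h\sg_hF_i(\phi^t,h_i^{t,s}), &&0\le s<\tau_h,\\
\phi_i^{t,s+1}&=\phi_i^{t,s}-\eta_\phi\sg_\phi F_i(\phi_i^{t,s}+p_i^{t,s},h_i^{t,\tau_h}), &&0\le s<\tau_\phi .
\end{align*}
Each stochastic gradient $\sg$ uses a fresh sample. The SAM perturbation $p_i^{t,s}$ is $q$ times the unit vector along a stochastic $\phi$-gradient at $(\phi_i^{t,s},h_i^{t,\tau_h})$, or zero if that gradient vanishes. Put
\[
\Delta_i^t=\phi_i^{t,\tau_\phi}-\phi^t,\qquad \alpha_i^t=\min\{1,C/\|\Delta_i^t\|\}\in(0,1],
\]
with $\alpha_i^t=1$ if $\Delta_i^t=0$. A selected client sets $h_i^{t+1}=h_i^{t,\tau_h}$ and uploads $\alpha_i^t\Delta_i^t$ plus independent $\mathcal N(0,\sigma^2C^2\mathbf I_{d_1}/m)$ noise. The other heads do not move. Averaging the uploads gives
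\begin{equation}\label{eq:server}
\phi^{t+1}=\phi^t+\frac1m\sum_{i\in\cS^t}\alpha_i^t\Delta_i^t+z^t,\qquad z^t\sim\mathcal N(0,\sigma^2C^2\mathbf I_{d_1}/m^2).
\end{equation}

\subsection{The Target Inequality}\label{sec:target}
The theorem of~\cite{zgg} involves
\[
\bar\alpha^t=\frac1N\sum_{i=1}^N\alpha_i^t,\qquad \tilde\alpha^t=\frac1N\sum_{i=1}^N|\alpha_i^t-\bar\alpha^t|,
\]
where an unselected client contributes the run it would have made. Given the past, the family of local runs, the set $\cS^t$ and the noise $z^t$ are independent. Since $\bar\alpha^t$ and $\tilde\alpha^t$ are random, we keep them inside expectations and set
\[
M_T=\frac1T\sum_{t<T}\E\Big[\frac{\bar\alpha^t}{L_\phi}\nabla_\phi^t+\frac r{L_h}\nabla_h^t\Big],\quad
\bar A=\frac1T\sum_{t<T}\E\bar\alpha^t,\quad
\tilde A=\frac1T\sum_{t<T}\E\tilde\alpha^t,\quad
P=\frac{\sigma^2C^2d_1^2}{\eta_\phi r^2N^2}.
\]
Under Assumptions~\ref{as:smooth}--\ref{as:grad} below, with $\eta_\phi=\cO(1/(\tau_\phi L_\phi\sqrt T))$ and $\eta_h=\cO(1/(\tau_hL_h\sqrt T))$, the theorem asserts that
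\begin{equation}\label{eq:target}
M_T\le\frac{\Delta F_0}{\sqrt T}+\cO\big(\eta_\phi^3\bar A(G^2+\sigma_\phi^2)\big)+\cO(\eta_h^2\sigma_h^2)+\cO(\eta_\phi\tilde Aq^2)+\cO(P).
\end{equation}
As in~\cite{zgg}, the asymptotics are in $T$. We also allow $\sigma$, $C$ and $q$ to depend on the horizon $T$, and call such a choice, together with the learning rates, a \emph{schedule}. Hidden constants may depend on the schedule and on the \emph{problem constants}: $N$, $r$, $d_1$, $\tau_\phi$, $\tau_h$, the constants in the assumptions, and an upper bound on $\Delta F_0$. They do not depend on $T$, or in any other way on the losses.

\section{Methodology}\label{sec:method}
We fix a round $t$ and suppress $t$ in the auxiliary variables defined here.

\subsection{A Round Is One Step}
Let $u_i$ be the average of the $\tau_\phi$ stochastic gradients along which client $i$ updates $\phi$, and let $v_i$ be the average of its $\tau_h$ stochastic head gradients. Put
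\[
\gamma_\phi=\eta_\phi\tau_\phi L_\phi,\qquad \gamma_h=\eta_h\tau_hL_h .
\]
Then $\Delta_i^t=-\gamma_\phi u_i/L_\phi$, and the round is the step $\phi^{t+1}=\phi^t+x+z^t$, $h_i^{t+1}=h_i^t+y_i$, where
\begin{equation}\label{eq:step}
x=-\frac{\gamma_\phi}{L_\phi}\cdot\frac1m\sum_{i\in\cS^t}\alpha_i^tu_i,\qquad
y_i=-\frac{\gamma_h}{L_h}\,\mathbf 1\{i\in\cS^t\}\,v_i .
\end{equation}
We will compare it with the gradients at the start of the round,
\[
g_i=\nabla_\phi F_i(\phi^t,h_i^t),\qquad k_i=\nabla_hF_i(\phi^t,h_i^t),\qquad g=\frac1N\sum_{i=1}^Ng_i .
\]

\subsection{Clipping Is a Reweighting}
Let $I$ be an independent uniformly random client, and write $\alpha=\alpha_I^t$ and $u=u_I$. Define
\[
\mu^t=\E_t\alpha=\E_t\bar\alpha^t>0,\qquad \kappa^t=\frac{\Var_t\alpha}{\mu^t},\qquad w=\frac{\E_t[\alpha u]}{\mu^t}.
\]
Thus $w$ is the mean of $u$ under weights proportional to $\alpha$. Each client is selected with probability $r$, independently of its run, so
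\begin{equation}\label{eq:means}
\E_tx=-\frac{\gamma_\phi\mu^t}{L_\phi}\,w,\qquad \E_ty_i=-\frac{\gamma_hr}{L_h}\,\E_tv_i .
\end{equation}
Since $\mu^t(w-\E_tu)=\E_t[(\alpha-\mu^t)u]$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:clip}
\mu^t\|w-\E_tu\|^2\le\kappa^t\,\E_t\|u\|^2 .
\end{equation}
This covers both the differences between clients and the dependence of $\alpha_i^t$ on the gradient noise.

\section{Theoretical Analysis}\label{sec:theory}
We use the three assumptions of~\cite{zgg}. Each holds for every client and at every point.

\begin{assumption}[Smoothness]\label{as:smooth}
$F_i$ is continuously differentiable. Its gradient $\nabla_\phi F_i$ has Lipschitz constants $L_\phi>0$ in $\phi$ and $L_{\phi h}$ in $h_i$. Its gradient $\nabla_hF_i$ has Lipschitz constants $L_h>0$ in $h_i$ and $L_{h\phi}$ in $\phi$. We put $\chi=\max\{L_{\phi h},L_{h\phi}\}/\sqrt{L_\phi L_h}$.
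\end{assumption}

\begin{assumption}[Bounded Variance]\label{as:var}
$\sg_\phi F_i$ and $\sg_hF_i$ have means $\nabla_\phi F_i$ and $\nabla_hF_i$, and mean squared errors at most $\sigma_\phi^2$ and $\sigma_h^2$.
\end{assumption}

\begin{assumption}[Bounded Gradient]\label{as:grad}
$\|\nabla F_i\|\le G$.
\end{assumption}

We abbreviate $\gamma=\max\{\gamma_\phi,\gamma_h\}$, $\gamma_{\min}=\min\{\gamma_\phi,\gamma_h\}$, and
\[
\beta=(1+\chi)\gamma,\qquad
V=\max\Big\{\frac{(G+\sigma_\phi/\sqrt{\tau_\phi})^2}{L_\phi},\frac{(G+\sigma_h/\sqrt{\tau_h})^2}{L_h}\Big\},\qquad
K=\frac1T\sum_{t<T}\E\kappa^t .
\]

\subsection{Convergence Analysis}
\subsubsection{Technical Challenges}
The analyses in~\cite{zgg,pillutla} expand $F$ in $\phi$ at the point $(\phi^t,H^{t+1})$. The gradient there depends on $\cS^t$, and so does the step. A virtual iterate is introduced to separate them. We instead expand at $(\phi^t,H^t)$. For arbitrary vectors $x$ and $y_i$,
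\begin{equation}\label{eq:joint}
F_i(\phi^t+x,h_i^t+y_i)-F_i(\phi^t,h_i^t)\le\langle g_i,x\rangle+\langle k_i,y_i\rangle+\frac{1+\chi}2\big(L_\phi\|x\|^2+L_h\|y_i\|^2\big).
\end{equation}
To see this, apply the quadratic upper bound for smooth functions first in $h_i$ and then in $\phi$, and use
\[
\langle\nabla_\phi F_i(\phi^t,h_i^t+y_i)-g_i,x\rangle\le\chi\sqrt{L_\phi L_h}\,\|x\|\|y_i\|\le\frac\chi2\big(L_\phi\|x\|^2+L_h\|y_i\|^2\big).
\]
The vectors $g_i$ and $k_i$ are known before the round, and no term on the right of~\eqref{eq:joint} contains both $x$ and $y_i$. The dependence between the two updates therefore plays no role.

\subsubsection{Convergence of DP$^2$-FedSAM}
We need only two moments of the local directions.

\begin{lemma}[Local Runs]\label{lem:local}
Under Assumptions~\ref{as:smooth}--\ref{as:grad}, every client satisfies
\begin{align}
\E_t\|u_i\|^2&\le L_\phi V, & \E_t\|v_i\|^2&\le L_hV,\label{eq:second}\\
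\|\E_tu_i-g_i\|&\le L_\phi q+\beta\sqrt{L_\phi V}, & \|\E_tv_i-k_i\|&\le\gamma\sqrt{L_hV}.\label{eq:bias}
\end{align}
\end{lemma}
\begin{IEEEproof}
The sum of the first $s\le\tau_\phi$ update directions for $\phi$ consists of $s$ true gradients and $s$ martingale differences. The latter are orthogonal in $L^2$, so the root mean square norm of the sum is at most
\[
sG+\sqrt s\,\sigma_\phi\le\tau_\phi\sqrt{L_\phi V}.
\]
The same argument gives $\tau_h\sqrt{L_hV}$ for the head. The full sums give~\eqref{eq:second}. Multiplying the partial sums by the learning rates gives, for all $s$,
\[
\E_t\|\phi_i^{t,s}-\phi^t\|\le\gamma\sqrt{V/L_\phi},\qquad \E_t\|h_i^{t,s}-h_i^t\|\le\gamma\sqrt{V/L_h}.
\]
By unbiasedness, $\E_tu_i$ is the average over $s$ of $\E_t\nabla_\phi F_i(\phi_i^{t,s}+p_i^{t,s},h_i^{t,\tau_h})$. By smoothness, each of these vectors is within
\[
L_\phi\Big(q+\gamma\sqrt{V/L_\phi}\Big)+\chi\sqrt{L_\phi L_h}\,\gamma\sqrt{V/L_h}=L_\phi q+\beta\sqrt{L_\phi V}
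\]
of $g_i$. Likewise $\E_tv_i$ is the average of the vectors $\E_t\nabla_hF_i(\phi^t,h_i^{t,s})$, each within $L_h\gamma\sqrt{V/L_h}$ of $k_i$.
\end{IEEEproof}

\begin{theorem}[Explicit Convergence Bound]\label{thm:explicit}
Under Assumptions~\ref{as:smooth}--\ref{as:grad}, for all $T\ge1$, $\eta_\phi,\eta_h,C>0$ and $\sigma,q\ge0$,
\begin{equation}\label{eq:explicit}
\gamma_{\min}M_T\le\frac{2\Delta F_0}{T}+\gamma\Big[(2\beta+4\beta^2)V+3\bar AL_\phi q^2+3KV\Big]+\frac{L_\phi\sigma^2C^2d_1}{r^2N^2}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
All expectations are finite, because $F$ is Lipschitz and the steps are square integrable. By~\eqref{eq:step}, \eqref{eq:second} and convexity of $\|\cdot\|^2$, both $L_\phi\E_t\|x\|^2$ and $L_h\E_t\|y_i\|^2$ are at most $\gamma^2V$. By smoothness in $\phi$, adding the independent centered noise $z^t$ after this step raises the expected loss by at most $D/2$, where
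\[
D=L_\phi\E\|z^t\|^2=L_\phi\sigma^2C^2d_1/m^2 .
\]
Averaging~\eqref{eq:joint} over $i$ and using~\eqref{eq:means}, we get
\begin{equation}\label{eq:descent}
\E_tF^{t+1}-F^t\le-\frac{\gamma_\phi\mu^t}{L_\phi}\langle g,w\rangle-\frac{\gamma_hr}{L_hN}\sum_{i=1}^N\langle k_i,\E_tv_i\rangle+\beta\gamma V+\frac D2 .
\end{equation}
By~\eqref{eq:bias}, $\|w-g\|\le\|w-\E_tu\|+L_\phi q+\beta\sqrt{L_\phi V}$. Hence~\eqref{eq:clip}, Lemma~\ref{lem:local} and $\mu^t,r\le1$ give
\[
\frac{\mu^t}{L_\phi}\|w-g\|^2\le3\big(\kappa^tV+\mu^tL_\phi q^2+\beta^2V\big),\qquad
\frac r{L_h}\|\E_tv_i-k_i\|^2\le\beta^2V .
\]
Apply $2\langle a,b\rangle\ge\|a\|^2-\|a-b\|^2$ to each inner product in~\eqref{eq:descent}. This yields
\[
\gamma_{\min}\Big(\frac{\mu^t}{L_\phi}\nabla_\phi^t+\frac r{L_h}\nabla_h^t\Big)\le2(F^t-\E_tF^{t+1})+\gamma\Big[(2\beta+4\beta^2)V+3\mu^tL_\phi q^2+3\kappa^tV\Big]+D .
\]
Since $\nabla_\phi^t$ is known before round $t$, we have $\E[\mu^t\nabla_\phi^t]=\E[\bar\alpha^t\nabla_\phi^t]$. Take expectations, average over $t<T$, and use $F^T\ge F^*$.
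\end{IEEEproof}

\begin{remark}\label{rem:terms}
For $\gamma_\phi=\gamma_h=2/\sqrt T$, the bound has five parts, with absolute hidden constants:
\[
M_T\le\frac{\Delta F_0}{\sqrt T}+\cO\Big(\frac{(1+\chi)V}{\sqrt T}+\frac{(1+\chi)^2V}{T}\Big)+3\bar AL_\phi q^2+3KV+\frac{P}{\tau_\phi d_1}.
\]
They come from initialization, sampling and drift, SAM, clipping, and privacy noise. The first is exactly that of~\eqref{eq:target}. The last is smaller than $P$ by the factor $\tau_\phi d_1$.
\end{remark}

\begin{remark}
Like the proof in~\cite{zgg}, ours uses unbiasedness at the perturbed point. Suppose instead that the two gradients of a SAM step share a sample, and that each sample loss is $L_\phi$-smooth in $\phi$. Each update direction is then within $L_\phi q$ of an unbiased gradient at $\phi_i^{t,s}$. Lemma~\ref{lem:local} and Theorem~\ref{thm:explicit} follow as before, with $G+L_\phi q$ in place of $G$ in $V$.
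\end{remark}

\subsection{Recovering the Original Inequality}
\begin{theorem}[The Inequality of Zhang, Guo and Gong]\label{thm:original}
Under Assumptions~\ref{as:smooth}--\ref{as:grad}, inequality~\eqref{eq:target} holds in each of the following cases.
\begin{enumerate}
\item[(a)] $\sigma>0$ and $C>0$ are fixed, and $\gamma_\phi,\gamma_h=\cO(T^{-1/2})$.
\item[(b)] $\gamma_\phi,\gamma_h=\Theta(T^{-1/2})$, and the schedule satisfies
\begin{equation}\label{eq:condition}
P=\Omega(R),\qquad\text{where}\quad R=\frac1{\sqrt T}+q^2+\min\Big\{1,\frac1{TC^2}\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
It suffices to show $M_T=\cO(P)$. In case (a), $M_T\le G^2/\min\{L_\phi,L_h\}$ by Assumption~\ref{as:grad}, while $P=\Omega(\sqrt T)$.

For (b) we first bound $K$. Since $\alpha^2\le\alpha$, we have $\kappa^t\le1-\mu^t$. Since $1-1/a\le a/4$ for $a>0$, we have $0\le1-\alpha\le\|\Delta_I^t\|/(4C)$. Together with~\eqref{eq:second}, these give
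\[
\kappa^t=\Var_t\alpha+(1-\mu^t)\kappa^t\le\Var_t\alpha+(1-\mu^t)^2=\E_t(1-\alpha)^2\le\min\Big\{1,\frac{\gamma^2V}{16L_\phi C^2}\Big\}.
\]
Dividing~\eqref{eq:explicit} by $\gamma_{\min}$ now gives $M_T=\cO(R+P)$, which is $\cO(P)$ by~\eqref{eq:condition}.
\end{IEEEproof}

\begin{remark}
Case (a) is the literal statement of~\cite{zgg} for a private run, but it says nothing about convergence. Case (b) includes schedules with $P\to0$. For example, fixed $C$, $q=\cO(T^{-1/4})$ and $\sigma=\Theta(T^{-1/2})$ give $M_T=\cO(T^{-1/2})$. The constant in $M_T=\cO(R+P)$ does not involve $N$, $r$ or $d_1$, so $P$ may also be made small by increasing $N$.
\end{remark}

\section{Worst-Case Evaluation}\label{sec:worst}
In this section, we show that condition~\eqref{eq:condition} cannot be removed.

\subsection{Setup}
We take $d_1=d_2=\tau_\phi=\tau_h=L_\phi=L_h=1$ and $\chi=0$, with any $N$ and $r$. All clients have the same loss and start at the origin. The learning rates are $\eta_\phi=\gamma_\phi$ and $\eta_h=\gamma_h$, both $\Theta(T^{-1/2})$, and $T$ is large enough that $\gamma\le1$.

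\subsection{Results}
\begin{lemma}[Effect of Gradient Noise]\label{lem:noise}
There is a fixed instance with $G=\sigma_\phi=\sigma_h=1$ and $\Delta F_0=\tilde A=0$ such that, for all $\sigma$, $C$ and $q$,
\[
M_T\ge\frac{r\gamma_h}2-\frac1{2T}.
\]
In particular, \eqref{eq:target} is false for $\sigma=0$.
\end{lemma}
\begin{IEEEproof}
Let $F_i(\phi,h)=h^2/2$ for $|h|\le1$ and $F_i(\phi,h)=|h|-1/2$ otherwise. Let each stochastic partial gradient be the true one plus an independent uniform sign. Then $\Delta F_0=0$. Also $|\Delta_i^t|=\gamma_\phi$ for every $i$, so $\tilde A=0$.

A selected head moves from $h$ to $(1-\gamma_h)h\pm\gamma_h$ and thus stays in $[-1,1]$. Therefore $e_t=\E(h_i^t)^2=\E\nabla_h^t$ satisfies $e_0=0$ and $e_{t+1}=(1-r\gamma_h(2-\gamma_h))e_t+r\gamma_h^2$. Solving,
\[
e_t=\frac{\gamma_h}{2-\gamma_h}\Big(1-\big(1-r\gamma_h(2-\gamma_h)\big)^t\Big)\ge\frac{\gamma_h}2\big(1-(1-r\gamma_h)^t\big).
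\]
Summing the geometric series in $M_T=\frac rT\sum_{t<T}e_t$ proves the bound. For $\sigma=0$, the left side of~\eqref{eq:target} is thus $\Omega(T^{-1/2})$, while the right side is $\cO(1/T)$.
\end{IEEEproof}

\begin{theorem}[Necessity]\label{thm:necessary}
In the setup above, fix a schedule with $q$ bounded. If~\eqref{eq:target} holds for all instances satisfying Assumptions~\ref{as:smooth}--\ref{as:grad}, with hidden constants as in Section~\ref{sec:target}, then $P=\Omega(R)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:necessary}.
\end{IEEEproof}

\begin{remark}
The three terms of $R$ can be traced to the appendix of~\cite{zgg}. 1) Its last step divides by the step size, but leaves the term $\eta_h^2\sigma_h^2$ undivided and omits a term of order $\eta_\phi(G^2+\sigma_\phi^2)$. 2) The term $L_\phi^2\eta_\phi\tau_\phi\bar\alpha^tq^2$ in its bound on $\mathcal T_{1,\phi}$ gains an extra factor $\eta_\phi$ when substituted. 3) The proof of that bound discards squared norms multiplied by $\alpha_i^t-\bar\alpha^t$, although this factor can have either sign.
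\end{remark}

\section{Related Work}\label{sec:related}
\subsection{Clipping in Private FL}
McMahan et al.~\cite{mcmahan} use clipped and noised updates to obtain client-level DP. X.~Zhang et al.~\cite{xzhang} analyze update clipping by separating the clipping factors into an average and deviations from it, and Shi et al.~\cite{shi} carry this approach to SAM. Inequality~\eqref{eq:clip} is a version of the same idea, with the average taken over clients and samples together. Koloskova et al.~\cite{koloskova} determine the unavoidable bias of clipped SGD, using rare large gradients for the lower bound. The last term of $R$ has the order of their squared bias, and our clipping example uses the same device. Li et al.~\cite{li} study per-sample and per-update clipping in FL. Pautrel et al.~\cite{pautrel} keep an explicit clipping bias in their analysis of private FL on manifolds.

\subsection{Convergence of SAM}
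Si and Yun~\cite{siyun} prove that SAM with a constant radius reaches stationarity only up to an additive term of order $q^2$, and show with a sinusoidal loss that this is tight. Our SAM example adapts theirs so that the lower bound survives the privacy noise. Khanh et al.~\cite{khanh} treat SAM as an inexact gradient method, as we do. The final descent argument in Theorem~\ref{thm:explicit} is the standard one for biased SGD; see Ajalloeian and Stich~\cite{ajalloeian}.

\subsection{Partial Model Personalization}
Apart from~\cite{zgg}, the closest analyses are those of Pillutla et al.~\cite{pillutla} and Chen et al.~\cite{chen}. Our proof differs from them in two ways. 1) Expansion point: both works expand at the start of the round when the two blocks are updated \emph{simultaneously}. We apply that expansion to \emph{alternating} updates, for which~\cite{pillutla} introduced virtual full participation. The alternation costs only the factor $1+\chi$ in~\eqref{eq:bias}. 2) Drift: both works avoid Assumption~\ref{as:grad} and use recursions, and neither treats clipping or SAM. Since~\cite{zgg} assumes bounded gradients, we can use the direct drift estimate familiar from local SGD~\cite{stich}. We do not claim to simplify the results of~\cite{pillutla,chen} under their weaker assumptions.

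\section{Conclusion}\label{sec:conclusion}
We have derived the convergence of DP$^2$-FedSAM from one smoothness inequality, one Cauchy--Schwarz inequality and one lemma on local runs. The inequality of~\cite{zgg} holds for every fixed $\sigma>0$. For learning rates of order $T^{-1/2}$ and a bounded SAM radius, it holds in general exactly under condition~\eqref{eq:condition}. The explicit bound~\eqref{eq:explicit} holds for all parameters, including those for which the original inequality fails.

\appendices
\section{Necessity of the Schedule Condition}\label{app:necessary}
\subsection{Notation}
We keep the setup of Section~\ref{sec:worst}. For $\lambda>0$, let $F_i(\phi,h)=\lambda^2\sin(\phi/\lambda)$, with exact (zero) head gradients, and put $Y^t=\phi^t/\lambda$. This loss has $L_\phi=1$, $G=\lambda$, $\Delta F_0=\lambda^2$ and $\nabla_\phi^t=\lambda^2\cos^2Y^t$.

\subsection{Useful Lemmas}
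\begin{lemma}\label{lem:cos}
Let $Y^0=0$ and $Y^{t+1}=\Phi(Y^t)+Z^t$, where $\cos2\Phi(y)\ge\cos2y$ for all $y$. Suppose $Z^t$ is symmetric and independent of $Y^t$, with $\E\cos2Z^t\ge0$. Then $\E\cos^2Y^t\ge1/2$ for all $t$.
\end{lemma}
\begin{IEEEproof}
By symmetry and independence, $\E\cos2Y^{t+1}=\E\cos2\Phi(Y^t)\cdot\E\cos2Z^t$. Induction gives $\E\cos2Y^t\ge0$, which is the claim.
\end{IEEEproof}

\begin{lemma}[Effect of SAM]\label{lem:sam}
Let $q>0$, $C\ge\gamma_\phi q$ and $\lambda=2q/(3\pi)$. With exact gradients, $M_T\ge\lambda^2/2$ for every $\sigma$.
\end{lemma}
\begin{IEEEproof}
Updates have size at most $\gamma_\phi\lambda\le C$, so $\bar\alpha^t=1$. In the variable $y=\phi/\lambda$, the perturbation is $\frac{3\pi}2\sgn(\cos y)$. Hence $Y^{t+1}=\Phi(Y^t)+z^t/\lambda$, where
\[
\Phi(y)=y-\gamma_\phi\sgn(\cos y)\sin y .
\]
If $\cos y=0$, then $\Phi(y)=y$. Otherwise $y=j\pi+\delta$ with $j\in\mathbb Z$ and $|\delta|<\pi/2$, and $\Phi(y)=j\pi+\delta-\gamma_\phi\sin\delta$. Since $|\delta-\gamma_\phi\sin\delta|\le|\delta|$, we have $\cos2\Phi(y)\ge\cos2y$. A centered Gaussian has a positive characteristic function, so Lemma~\ref{lem:cos} applies.
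\end{IEEEproof}

\begin{lemma}[Effect of Clipping]\label{lem:clipping}
Let $\lambda=\min\{1,\gamma_\phi/C\}$. There is a stochastic gradient with $\sigma_\phi^2\le7$ for which $M_T\ge\lambda^2/4$, for every $\sigma$ and $q$.
\end{lemma}
\begin{IEEEproof}
Let $\xi$ take each of the values $\pm1$ with probability $\lambda^2/4$, and be $0$ otherwise. Set
\[
\sg_\phi F_i(\phi,h)=\frac{3\xi+2\xi^2\cos(\phi/\lambda)}\lambda .
\]
Its mean is $\lambda\cos(\phi/\lambda)$, and its second moment is $\frac92+2\cos^2(\phi/\lambda)\le7$. When $\xi\ne0$, it has sign $\xi$ and magnitude at least $1/\lambda\ge C/\gamma_\phi$. The clipped update is therefore $-C\xi$, wherever the gradient is evaluated.

Thus $Y^{t+1}-Y^t$ is independent of the past. It is the sum of a centered Gaussian and $m$ independent copies of $-C\xi/(m\lambda)$. Each copy is symmetric and has a nonnegative characteristic function, because $\Pr(\xi=0)\ge1/2$. Lemma~\ref{lem:cos} with $\Phi(y)=y$ gives $\E\nabla_\phi^t\ge\lambda^2/2$. Finally $\E_t\bar\alpha^t\ge\Pr(\xi=0)\ge1/2$, so $\E[\bar\alpha^t\nabla_\phi^t]\ge\lambda^2/4$.
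\end{IEEEproof}

\subsection{Detailed Proof}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:necessary}]
Since $q$ is bounded, the instances of Lemmas~\ref{lem:noise}, \ref{lem:sam} and~\ref{lem:clipping} share one set of problem constants independent of $T$. Applying~\eqref{eq:target} to the instance of Lemma~\ref{lem:noise} gives $r\gamma_h/2\le\cO(1/T)+\cO(P)$, so $P=\Omega(T^{-1/2})$. The first four terms of~\eqref{eq:target} are $\cO(T^{-1/2})$, so~\eqref{eq:target} now implies $M_T=\cO(P)$ on all these instances.

Lemma~\ref{lem:clipping} then gives
\[
P=\Omega\big(\min\{1,\gamma_\phi^2/C^2\}\big)=\Omega\big(\min\{1,1/(TC^2)\}\big).
\]
It remains to show $P=\Omega(q^2)$ at the horizons where $q>0$. If $C\ge\gamma_\phi q$, this follows from Lemma~\ref{lem:sam}. If $C<\gamma_\phi q$, the last display gives $P=\Omega(\min\{1,q^{-2}\})$, which is $\Omega(q^2)$ because $q$ is bounded. Adding the three lower bounds gives $P=\Omega(R)$.
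\end{IEEEproof}

\end{document}
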